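\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\def\AR{\mathsf{AR}}
\def\SR{\mathsf{SR}}
\def\Gap{\mathsf{Gap}}
\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\reals{\mathbb{R}}
\def\ind{\mathbb{I}}
\def\de{\mathrm{d}}
\def\eps{\varepsilon}
\def\sT{\mathsf{T}}
\def\normal{\mathsf{N}}
\def\sign{\mathrm{sign}}

\title{Randomization and the Sharp Tradeoff in\\ Distributionally Adversarial Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehrabi, Javanmard, Rossi, Rao and Mai computed the tradeoff between standard risk and $2$-Wasserstein adversarial risk for linear classifiers on Gaussian mixtures. They found that it vanishes for isotropic features and Euclidean perturbations. We determine how far their curve can be improved by arbitrary classifiers. For a small radius $\eps$, their classifiers have excess adversarial risk of order $\eps^{2/3}$, and no deterministic classifier improves even the leading constant. A random intercept lowers the order to $\eps^{4/5}$. We prove a matching lower bound over all randomized classifiers, with the sharp constant. It follows from an asymptotic law for the Pareto front,
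\[
(\AR-\SR)^4\,(\SR-\SR_*)\sim\tfrac{9}{250}\,S^3\eps^4,
\]
where $\SR_*$ is the Bayes risk and $S$ is an explicit integral over the Bayes boundary. The law holds for every norm and every distribution with a regular Bayes boundary, and we prove its analogue for every Wasserstein order $1<p<\infty$. We also determine how many random bits are needed. Finally, for isotropic Gaussian mixtures we find the exact front at a fixed radius. The tradeoff does not vanish there.
\end{abstract}

\section{Introduction}
A classifier that is accurate on clean data can fail after a small change to its inputs. Training against such changes often lowers the clean accuracy~\cite{TSE}. To learn whether this loss is unavoidable, one can give the learner the data distribution and ask which pairs of standard risk $\SR$ and adversarial risk $\AR$ remain out of reach.

Mehrabi et al.~\cite{MJR} study this question for an adversary who may replace the test distribution by any distribution within Wasserstein distance $\eps$. For Gaussian mixtures they describe the Pareto front of linear classifiers~\cite[Theorem 3.6]{MJR}. For identity covariance and Euclidean perturbations this front is a single point~\cite[Remark 3.7]{MJR}. Both statements concern a restricted class, which leaves the following question.
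\begin{quote}
\emph{How far below this curve can an arbitrary classifier go? When linear classifiers show no tradeoff, is there really none?}
\end{quote}

The answer depends on a feature of the Wasserstein adversary: its budget is an average. Against a deterministic classifier it spends everything on a thin layer along the decision boundary, where a tiny move earns a full error. A classifier that randomizes its boundary spreads this reward over a wider layer, and pays for doing so in standard risk. We find the optimal balance between these two effects.

\medskip
\noindent{\bf Contributions.} We state them here for order $p=2$, as in~\cite{MJR}. Excess risks are measured from the Bayes risk $\SR_*$.
\begin{itemize}
\item We prove a lower bound for all randomized classifiers and match it, including the constant (Theorem~\ref{thm:law}). It applies to any norm and any distribution with a regular Bayes boundary. The least excess adversarial risk has order $\eps^{4/5}$, and asymptotically one fifth of it is excess standard risk. For Gaussian mixtures, the bound is attained by a linear classifier whose threshold is drawn from the Epanechnikov density.

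\item We show that randomness is necessary for this gain (Theorem~\ref{thm:bits}). With $b$ random bits, the least excess adversarial risk is an explicit constant times $(2^{-b}\eps^2)^{1/3}$, as long as $2^b\ll\eps^{-2/5}$. The case $b=0$ shows that the classifiers of~\cite{MJR} are asymptotically optimal among all deterministic ones.

\item For isotropic Gaussian mixtures we find the exact Pareto front, together with optimal classifiers and least favorable distributions (Theorem~\ref{thm:exact}). This covers every radius at which the Bayes classifier has adversarial risk at most $0.47$. At each such radius, no classifier is optimal for both risks.
\end{itemize}

\subsection{Further related work}
That randomization can help against an adversary who pays for its moves is known. Pinot et al.~\cite{PER} show that mixtures can outperform deterministic classifiers against penalized attacks. Xie, Gao and Xie~\cite{XGX} compute randomized minimax tests for $1$-Wasserstein balls around empirical distributions by a finite convex program. These are the closest predecessors that we know of. To our knowledge, the optimal order of the gain, its price in standard risk and the exact front are new. We prove exact optimality by exhibiting least favorable distributions, following Huber~\cite{Hub}. As in Levy's solution for relative entropy balls~\cite{Lev}, the optimal rule randomizes on an interval where two densities agree.

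For a \emph{fixed deterministic} classifier, the Wasserstein adversary attacks the smallest margins first~\cite{HW}. Yam and Lau~\cite{YL} derive small-budget laws from this principle, including the exponent $2/3$. We need the corresponding bound uniformly over all classifiers. For a fixed smooth loss, the gap $\AR-\SR$ is a gradient norm to first order~\cite{GCK,BDOW}. Our upper bound uses that idea for a loss that steepens as $\eps\to0$. The kernel that emerges solves a classical variational problem~\cite{HL,Epa}.

For norm-bounded attacks on binary classifiers, the optimal risk is given by optimal transport~\cite{BCM,PJ} and randomization does not lower it~\cite{BGM}. Its first-order term is a weighted perimeter~\cite{GM,BS}. Dobriban et al.~\cite{DHHR} show that isotropic Gaussian mixtures have a tradeoff under such attacks when the classes are imbalanced. Ours is present for balanced classes. Bahmani~\cite{Bah} gives general lower bounds on $\SR+\AR$ for norm-bounded attacks, which do not resolve the small excess risks studied here.

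\section{Problem formulation}
Let $(x,y)\sim\prob$ take values in $\reals^d\times\{\pm1\}$. A \emph{classifier} is a Borel function $h:\reals^d\to[0,1]$, where $h(x)$ is the probability of predicting $+1$. Its expected 0-1 loss and its standard risk are
\[
\ell(h;x,y)=\tfrac{1+y}{2}-y\,h(x),\qquad \SR(h)=\E[\ell(h;x,y)].
\]
Put $\eta(x)=\E[y\mid x]$. The Bayes classifier is $h_0=\ind(\eta>0)$. With $\SR_*=\SR(h_0)$,
\begin{equation}\label{eq:excess}
\Delta(h):=\SR(h)-\SR_*=\E\big[|\eta(x)|\,|h(x)-h_0(x)|\big].
\end{equation}

\subsection{Adversarial setting}
Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, an order $p\in(1,\infty)$, and $q=p/(p-1)$. As in~\cite{MJR}, the adversary chooses a distribution in a $p$-Wasserstein ball and cannot change labels. In terms of couplings,
\[
\AR(h)=\sup\big\{\E[\ell(h;\tilde x,y)]:\ (x,y)\sim\prob,\ \E\|\tilde x-x\|^p\le\eps^p\big\}.
\]
The adversary knows $h$ and $\prob$. It does not see the coins tossed at prediction time. The setting of~\cite[Section 3.2]{MJR} has $p=2$, an $\ell_r$ norm, and $h(x)=\ind(x^\sT\theta>0)$.

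\subsection{Regular distributions}
\begin{definition}
The distribution $\prob$ is \emph{regular} if the following hold for some $t_0>0$.
\begin{itemize}
\item[(i)] $x$ has a locally Lipschitz density $\rho$. The function $\eta$ is $C^2$ with bounded first and second derivatives, and $\nabla\eta\ne0$ on $\{|\eta|\le t_0\}$.
\item[(ii)] For $|t|\le t_0$, let $\nu_t$ be the measure with density $\rho/\|\nabla\eta\|_{\ell_2}$ with respect to surface measure on $\{\eta=t\}$. These measures are finite, $\nu:=\nu_0$ is nonzero, and $\int F\de\nu_t\to\int F\de\nu$ as $t\to0$ for every bounded continuous $F$.
\end{itemize}
\end{definition}

Our asymptotic results depend on $\prob$ through two positive numbers. With $g=\|\nabla\eta\|_*$, they are
\[
V=\int g\,\de\nu,\qquad S=\int g^{2p/(2p-1)}\,\de\nu .
\]

Every Gaussian mixture $x\mid y\sim\normal(y\mu,\Sigma)$ with $\mu\neq0$, $\Sigma\succ0$ and class probabilities $\pi_\pm>0$ is regular. Indeed, $\eta(x)=\tanh(x^\sT\Sigma^{-1}\mu+\frac12\log\frac{\pi_+}{\pi_-})$, so the level sets are parallel hyperplanes and (ii) follows from dominated convergence. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
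\[
m=(\mu^\sT\Sigma^{-1}\mu)^{1/2},\qquad \kappa=\|\Sigma^{-1}\mu\|_*/m .
\]
Then $g=\kappa m$ on $\{\eta=0\}$. For balanced classes $\nu$ has mass $\varphi(m)/m$, so
\begin{equation}\label{eq:gauss}
V=\kappa\,\varphi(m),\qquad S^{2p-1}=\kappa^{2p}\,m\,\varphi(m)^{2p-1}.
\end{equation}

\section{Main results}
In all asymptotic statements, $\prob$, the norm and $p$ are fixed.

\subsection{The sharp tradeoff over all classifiers}
Define
\[
I_p=\int_{-1}^1(1-u^2)^p\de u,\qquad
C_p=\frac{1}{2(2p+1)I_p^2}\Big(\frac{2p}{2p+1}\Big)^{2p},\qquad
K=\big(C_pS^{2p-1}\big)^{1/(2p)} .
\]
In particular $C_2=9/250$. The smallest gap between the two risks at excess standard risk $\delta$ is
\[
\Gap_\eps(\delta)=\inf\{\AR(h)-\SR(h):\ \Delta(h)\le\delta\}.
\]

\begin{thm}\label{thm:law}
Let $\prob$ be regular. As $\delta\to0$ and $\eps^{2p/(p+1)}/\delta\to0$,
\[
\Gap_\eps(\delta)=(1+o(1))\,K\,\eps\,\delta^{-1/(2p)} .
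\]
\end{thm}

The proof is in Section~\ref{sec:pf-law}. The upper bound uses smoothed versions of the rule $\sign(\eta(x)-w\beta(x)U)$, where $U$ has density $k$ and
\begin{equation}\label{eq:rule}
w=\Big(\frac{2(2p+1)\delta}{S}\Big)^{1/2},\qquad \beta=g^{p/(2p-1)},\qquad
k(u)=\frac{2p}{(2p+1)I_p}\,(1-u^2)_+^{p-1}.
\end{equation}
For $p=2$, $k$ is the Epanechnikov density $\frac34(1-u^2)_+$. For Gaussian mixtures and $p\ge2$, no smoothing is needed and $\beta$ may be replaced by its constant value on $\{\eta=0\}$. The rule is then a linear classifier with a random intercept.

\medskip
\noindent{\bf Pareto optimal curve.} Adding the excess standard risk to the gap gives the front.

\begin{coro}\label{cor:front}
Let $\prob$ be regular and $\delta_*=(K\eps/(2p))^{2p/(2p+1)}$. As $\eps\to0$ and $\eps^{2p/(p+1)}/\delta\to0$,
\[
\inf_{\Delta(h)\le\delta}\AR(h)-\SR_*=(1+o(1))\big(\bar\delta+K\eps\,\bar\delta^{-1/(2p)}\big),\qquad\bar\delta=\min(\delta,\delta_*).
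\]
In particular, $\inf_h\AR(h)-\SR_*=(1+o(1))(2p+1)\delta_*$.
\end{coro}

The proof is in Section~\ref{sec:pf-front}.

\subsection{Deterministic classifiers and random bits}
Let $\mathcal H_M$ be the set of classifiers with values in $\{0,\frac1M,\dots,1\}$. Thus $\mathcal H_1$ consists of all deterministic classifiers, and every rule that tosses at most $b$ fair coins lies in $\mathcal H_{2^b}$.

\begin{thm}\label{thm:bits}
Let $\prob$ be regular and let $M=M(\eps)\ge1$ be any integer. As $\eps\to0$,
\[
\inf_{h\in\mathcal H_M}\AR(h)-\SR_*\ \ge\ (1-o(1))\Big(\frac{(p+1)V^p\eps^p}{M}\Big)^{1/(p+1)}.
\]
The bound is attained up to a factor $1+o(1)$ if $M=o(\eps^{-p/(2p+1)})$, and up to a constant factor if $M=O(\eps^{-p/(2p+1)})$. For $M=1$ it is attained by $h_0$.
\end{thm}

The proof is in Section~\ref{sec:pf-bits}. It follows that $\frac{p}{2p+1}\log_2(1/\eps)+O(1)$ bits are necessary and sufficient to reach the optimal order $\eps^{2p/(2p+1)}$.

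We can now say how far the curve of~\cite[Theorem 3.6]{MJR} is from optimal. Take $p=2$ and a balanced Gaussian mixture, with any covariance and any norm. Then $h_0$ is linear, so every Pareto optimal linear classifier $h$ has $\AR(h)\le\AR(h_0)$. By Theorem~\ref{thm:bits} and \eqref{eq:gauss}, all of them satisfy
\[
\AR(h)-\SR_*\sim\big(3\varphi(m)^2\big)^{1/3}(\kappa\eps)^{2/3},
\]
and no deterministic classifier is asymptotically better. By Corollary~\ref{cor:front}, the optimum over all classifiers is
\[
\inf_h\AR(h)-\SR_*\sim\Big(\frac{225}{512}\,m\,\varphi(m)^3\Big)^{1/5}(\kappa\eps)^{4/5}.
\]
The ratio of the two grows like $\eps^{-2/15}$.

\subsection{The exact front for isotropic Gaussian mixtures}\label{sec:exact}
Now let the classes be balanced, let $\Sigma=I$, and let the norm be Euclidean. Then $m=\|\mu\|_{\ell_2}$. Write
\[
G(u)=\Phi(-m-u),\qquad R(u)=G(u)+G(-u).
\]
Thresholding $x^\sT\mu/m$ at $u$ has standard risk $R(u)/2$. We construct a random threshold from a weight $\lambda\ge0$ and a parameter $0<t\le m+\sqrt3$. The proof shows that each step is well defined. Put
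\[
E_t(u)=G(2u-t)+G(-t)+\lambda R(u),
\]
and let $\bar a$ be the minimizer of $E_t$ on $[0,t]$. For $a\in[0,\bar a]$, let $s_a$ be the even function that vanishes for $|u|>t$ and whose value at $u\in[0,t]$ is the least $s\ge0$ with
\begin{equation}\label{eq:s}
\begin{cases}
G(u-s)+G(-u-s)+\lambda R(u)\ge E_t(a)&\text{if }0\le u\le a,\\
G(u-s)+G(-t)+\lambda R(u)\ge E_t(a)&\text{if }a<u\le t.
\end{cases}
\end{equation}
Choose the least $a\in[0,\bar a]$ for which
\[
J(a):=\int_a^t\big[(t-u)^{p-1}-s_a(u)^{p-1}\big]\de u\ \ge0,
\]
and write $s=s_a$ and $c=E_t(a)$. Let $X$ have law proportional to $s(u)^{p-1}\de u$ plus an atom of mass $J(a)$ at $0$. The classifier is
\[
h_{\lambda,t}(x)=\Pr(X\le x^\sT\mu/m).
\]
Finally, let $W(u)=-t$ on $[-t,-a]$ and $W(u)=u-s(u)$ elsewhere, and define
\begin{equation}\label{eq:budget}
\eps(\lambda,t)^p=\int_{-t}^{t}\int_{W(u)}^{u}p\,(u-z)^{p-1}\varphi(z+m)\,\de z\,\de u .
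\end{equation}

\begin{thm}\label{thm:exact}
Let $\eps>0$ be such that $\AR(h_0)\le0.47$. For every $\lambda\ge0$ there is a $t$ with $\eps(\lambda,t)=\eps$. Let $c_\lambda$ be the corresponding value of $c$. Then
\[
\min_h\ \lambda\,\SR(h)+\AR(h)=c_\lambda/2,
\]
and the minimum is attained by $h_{\lambda,t}$, whose standard risk is $\E[R(X)]/2$. The Pareto front is given by
\begin{equation}\label{eq:front}
\inf\{\AR(h):\SR(h)\le\sigma\}=\sup_{\lambda\ge0}\,(c_\lambda/2-\lambda\sigma),\qquad\sigma>\Phi(-m).
\end{equation}
Moreover, $\min_h(\SR(h)+\AR(h))>\min_h\SR(h)+\min_h\AR(h)$.
\end{thm}

The proof is in Section~\ref{sec:pf-exact}. The last assertion shows that the single point of~\cite[Remark 3.7]{MJR} does not minimize the adversarial risk over all classifiers, and that minimizing it costs standard risk.

\section{Proof of theorems and technical lemmas}

\subsection{Two lemmas on the boundary layer}
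Let $\prob$ be regular and put $L=\sup g$. The masses of $\nu_t$ are bounded for $t$ near $0$, so the coarea formula gives $\prob(|\eta|\le w)=O(w)$. Let $F(x,t)$ be bounded, measurable, continuous in $x$, and zero for $|t|$ large. The coarea formula and dominated convergence give, as $w\to0$,
\begin{equation}\label{eq:coarea}
\frac1w\E\big[F(x,\eta(x)/w)\big]=\iint F(x,t)\,\de\nu_{wt}(x)\,\de t\ \longrightarrow\ \iint F(x,t)\,\de\nu(x)\,\de t .
\end{equation}

The first lemma gives one attack that works against all classifiers at once.

\begin{lemma}\label{lem:attack}
Let $Z:\reals^d\times\reals\to\reals^d$ be smooth with compact support, and put $\zeta(x,t)=Z(x,t)^\sT\nabla\eta(x)$. Suppose that $|\partial_t\zeta(x,t)|\le\Lambda|t|$ everywhere. For $s,w>0$, let $\tilde x=x-y\,s\,Z(x,\eta(x)/w)$. As $w\to0$ and $s/w\to0$, uniformly over classifiers $h$,
\[
\E[\ell(h;\tilde x,y)]-\SR(h)\ \ge\ s\Big(\int\zeta(x,0)\,\de\nu-\frac{\Lambda\,\Delta(h)}{w^2}-o(1)\Big).
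\]
\end{lemma}

\begin{proof}
Put $\xi=s/w$, $v(x)=sZ(x,\eta(x)/w)$ and $f(x)=\partial_t\zeta(x,\eta(x)/w)$. Both $v$ and $f$ vanish outside a set $B_w$, the intersection of a fixed compact set with $\{|\eta|\le Cw\}$. This set has Lebesgue measure $O(w)$, because $\nabla\eta\neq0$ on $\{|\eta|\le t_0\}$. Uniformly in $x$,
\[
v=O(s),\qquad Dv=O(\xi),\qquad \operatorname{div}v=\xi f+O(s).
\]
Also $f$ is bounded and $O(1/w)$-Lipschitz.

For small $\xi$, the map $T_y(x)=x-yv(x)$ is a $C^1$ diffeomorphism. It fixes every point outside $B_w$, so it maps $B_w$ onto itself. The joint density of $(x,y)$ is $\rho_y=\rho(1+y\eta)/2$. The joint density $\tilde\rho_y$ of $(\tilde x,y)$ satisfies, for $x\in B_w$,
\[
\tilde\rho_y(T_yx)=\frac{\rho_y(x)}{\det(I-yDv(x))}=\rho_y(x)\big(1+y\xi f(x)\big)+O(s+\xi^2).
\]
Replacing $x$ by $T_yx$ on the right changes $\rho_y$ by $O(s)$ and $\xi f$ by $O(\xi^2)$. Hence
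\[
\sum_{y=\pm1}y(\tilde\rho_y-\rho_y)=\xi\rho f+O(s+\xi^2)\,\ind_{B_w}.
\]
The error term has $L^1$ norm $O(ws+w\xi^2)=o(s)$. Since $0\le h\le1$,
\[
\E[\ell(h;\tilde x,y)]-\SR(h)=-\xi\,\E[h_0f]-\xi\,\E[(h-h_0)f]+o(s).
\]
By \eqref{eq:coarea}, the first term equals
\[
-s\int\!\!\int_0^\infty\partial_t\zeta\,\de t\,\de\nu+o(s)=s\int\zeta(x,0)\,\de\nu+o(s).
\]
Since $|f|\le\Lambda|\eta|/w$, \eqref{eq:excess} bounds the second term by $s\Lambda\Delta(h)/w^2$ in absolute value.
\end{proof}

The second lemma evaluates a random threshold against all attacks at once.

\begin{lemma}\label{lem:defense}
Let $\tilde k$ be an even Lipschitz probability density on $\reals$, supported in $[-1,1]$, with distribution function $H$. Let $b:\reals^d\to(0,\infty)$ be smooth and constant outside a compact set. Put $h=H(\eta/(wb))$. As $w\to0$ and $\xi:=\eps w^{-1-1/p}\to0$,
\begin{align*}
\Delta(h)&=(1+o(1))\,\frac{w^2}{2}\int u^2\tilde k(u)\,\de u\int b^2\de\nu,\\
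\AR(h)-\SR(h)&\le(1+o(1))\,\eps w^{-1/p}\,\|\tilde k\|_{L^q}\Big(\int g^qb^{1-q}\de\nu\Big)^{1/q}.
\end{align*}
\end{lemma}

\begin{proof}
The first formula follows from \eqref{eq:excess}, \eqref{eq:coarea} and the identity $\int|u|\,|H(u)-\ind(u>0)|\,\de u=\frac12\int u^2\tilde k$.

Let $\bar b=\sup b$. We have
\[
\nabla h=\tilde k\Big(\frac{\eta}{wb}\Big)\frac{\nabla\eta}{wb}+O(1)\,\ind(|\eta|\le\bar bw).
\]
By \eqref{eq:coarea},
\begin{equation}\label{eq:grad}
\big(\E\|\nabla h\|_*^q\big)^{1/q}=(1+o(1))\,w^{-1/p}\|\tilde k\|_{L^q}\Big(\int g^qb^{1-q}\de\nu\Big)^{1/q}.
\end{equation}
With $\alpha=\min(p,2)$, we claim that for all $x$ and $e$,
\begin{equation}\label{eq:rem}
|h(x+e)-h(x)-\nabla h(x)^\sT e|\le C\Big(\frac{\|e\|}{w}\Big)^{\alpha}\ind(|\eta(x)|\le2\bar bw)+C\Big(\frac{\|e\|}{w}\Big)^{p}.
\end{equation}
The gradient of $h$ is $O(1/w)$ and is $O(1/w^2)$-Lipschitz. So the left side is at most a constant times $\min(\|e\|/w,\|e\|^2/w^2)$, which proves \eqref{eq:rem} when $|\eta(x)|\le2\bar bw$. For all other $x$ we have $\nabla h(x)=0$, and $h(x+e)=h(x)$ unless $\|e\|\ge\bar bw/L$. As $0\le h\le1$, the claim follows.

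Now let $e=\tilde x-x$ satisfy $\E\|e\|^p\le\eps^p$. By H\"older's inequality, the linear term contributes at most $\eps$ times \eqref{eq:grad}. By H\"older's inequality again, the right side of \eqref{eq:rem} has expectation
\[
O\big((\eps/w)^\alpha w^{1-\alpha/p}+(\eps/w)^p\big)=O(w\xi^\alpha+w\xi^p).
\]
This is negligible compared with $w\xi=\eps w^{-1/p}$.
\end{proof}

We will apply the lemmas with three sequences of smooth functions.
\begin{itemize}
\item Compactly supported vector fields $n_j$ with $\|n_j\|\le1$ and $n_j^\sT\nabla\eta\to g$ pointwise. Near any point, some constant unit vector $n$ has $n^\sT\nabla\eta\ge g-1/j$. A partition of unity on the ball of radius $j$ combines these vectors into $n_j$.
\item Uniformly bounded functions $\beta_j>\beta$, each constant outside a compact set, with $\beta_j\to\beta$ pointwise. These exist because $\beta=g^{p/(2p-1)}$ is bounded and continuous.
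\item Functions $\psi_j$ on $\reals$ with $0\le\psi_j(t)\le(1-t^2)_+$, $|\psi_j'(t)|\le2|t|$ and $\psi_j(0)\to1$. Take $\psi_j(t)=\int_{|t|}^\infty2u\chi_j(u)\de u$, where the nonnegative functions $\chi_j\in C_c^\infty(0,1)$ increase to $1$ on $(0,1)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:law}}\label{sec:pf-law}
Take $w,\beta,k$ from \eqref{eq:rule} and put $s=\eps w^{-1/p}$. The hypotheses say that $w\to0$ and $s/w\to0$. From the definitions,
\begin{equation}\label{eq:ids}
g=\beta^{2-1/p},\qquad\int\beta^2\de\nu=S,\qquad
K\eps\delta^{-1/(2p)}=s\,\frac{2p}{2p+1}\,I_p^{-1/p}S^{1/q}.
\end{equation}

\noindent{\bf Lower bound.} Fix $0<A<(I_pS)^{-1/p}$ and use the attack of Lemma~\ref{lem:attack} with
\[
Z(x,t)=A\,n_j(x)\,\beta_j(x)^{1/p}\,\psi_j\big(t/\beta_j(x)\big).
\]
By \eqref{eq:coarea} and $s^pw=\eps^p$, its cost is
\[
\E\|\tilde x-x\|^p\le\eps^p\Big(A^pI_p\int\beta_j^2\de\nu+o(1)\Big).
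\]
So for each sufficiently large $j$, the attack is eventually admissible. Also
\[
|\partial_t\zeta|\le2A|t|\,g\,\beta_j^{1/p-2}\le2A|t|,
\]
so we may take $\Lambda=2A$. Since $2\delta/w^2=S/(2p+1)$, the lemma gives
\[
\liminf\frac{\Gap_\eps(\delta)}{s}\ \ge\ A\,\psi_j(0)\int(n_j^\sT\nabla\eta)\,\beta_j^{1/p}\de\nu-\frac{AS}{2p+1}.
\]
As $j\to\infty$, the integral tends to $\int g\beta^{1/p}\de\nu=S$. Letting $A\uparrow(I_pS)^{-1/p}$ gives the constant in \eqref{eq:ids}.

\medskip
\noindent{\bf Upper bound.} Integration by parts gives $I_p=\frac{2p}{2p+1}I_{p-1}$. Hence $k$ is a probability density, and
\[
\int u^2k(u)\,\de u=\frac1{2p+1},\qquad\|k\|_{L^q}=\frac{2p}{2p+1}I_p^{-1/p}.
\]
Let $k_j$ be even Lipschitz densities supported in $[-1,1]$ that converge uniformly to $k$. Fix $0<\omega<1$ and apply Lemma~\ref{lem:defense} with $\tilde k=k_j$, $b=\beta_j$ and width $\omega w$. For large $j$, the resulting classifier eventually has $\Delta(h)\le\delta$. Since $g^q\beta_j^{1-q}\le\beta^2$,
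\[
\limsup\frac{\Gap_\eps(\delta)}{s}\le\omega^{-1/p}\|k_j\|_{L^q}S^{1/q}.
\]
Let $j\to\infty$ and then $\omega\uparrow1$. The limit is again the constant in \eqref{eq:ids}.\qed

\subsection{Proof of Corollary~\ref{cor:front}}\label{sec:pf-front}
The function $f(u)=u+K\eps u^{-1/(2p)}$ decreases on $(0,\delta_*]$ and increases afterwards, and $f(\delta_*)=(2p+1)\delta_*$. The upper bound is Theorem~\ref{thm:law} applied at $\bar\delta$.

For the lower bound, choose $\delta_1$ with $\eps^{2p/(p+1)}=o(\delta_1)$ and $\delta_1=o(\bar\delta)$. Let $\Delta(h)\le\delta$. If $\Delta(h)\ge f(\delta_*)$, then $\bar\delta=\delta_*$ and the bound follows from $\AR\ge\SR$. Otherwise Theorem~\ref{thm:law} applies at $u=\max(\Delta(h),\delta_1)$. As $u\le\delta$,
\[
\AR(h)-\SR_*\ge u-\delta_1+\Gap_\eps(u)\ge(1-o(1))f(u)-\delta_1\ge(1-o(1))f(\bar\delta).
\]
This proves the corollary.\qed

\subsection{Proof of Theorem~\ref{thm:bits}}\label{sec:pf-bits}
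Define $r$ by $MVr^{p+1}=(p+1)\eps^p$. The claimed leading term is $Vr$, and $r\to0$ uniformly in $M$.

\medskip
\noindent{\bf Lower bound.} Fix $0<V'<V$. Apply Lemma~\ref{lem:attack} with $Z=n_j(x)\psi_j(t)$, $\Lambda=2L$ and $w=s^{1/3}$. For $j$ large, $\int\zeta(x,0)\de\nu>V'$. For $s$ small, $s\Lambda/w^2\le1$. So there is an $s_0>0$ such that for each $s\le s_0$, an attack with $\|\tilde x-x\|\le s$ achieves
\begin{equation}\label{eq:perim}
\E[\ell(h;\tilde x,y)]\ge\SR_*+V's\qquad\text{for every }h.
\end{equation}

Let $h\in\mathcal H_M$. For $1\le i\le M$, let $d_i(x,y)\in[0,\infty]$ be the distance from $x$ to the set $\{x':\ell(h;x',y)\ge i/M\}$. Let $\iota$ be an independent uniform index in $\{1,\dots,M\}$, and put $D=d_\iota(x,y)$. If $\|\tilde x-x\|\le s$, then $M\ell(h;\tilde x,y)\le\#\{i:d_i\le s\}$. Hence \eqref{eq:perim} gives
\[
\Pr(D\le s)\ge\SR_*+V's,\qquad 0<s\le s_0.
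\]
Thus the quantile of $D$ at level $\SR_*+V's$ is at most $s$, and the quantiles below level $\SR_*$ vanish.

Suppose $r\le s_0$. Let $\mathcal E$ be an event of probability $\SR_*+V'r$ on which $D$ takes its smallest values, with ties broken by an independent uniform variable $\upsilon$. Then
\[
\E[D^p\ind_{\mathcal E}]\le\int_0^rs^p\,V'\de s=\frac{V'}{V}\cdot\frac{\eps^p}{M}.
\]
Given $(x,y,\upsilon)$, let $N$ be the largest $i$ with $(x,y,\upsilon,i)\in\mathcal E$. If there is none, put $N=0$ and $d_0=0$. Now $N$ is at least the number of such indices, and $d_N^p$ is at most the sum of $d_i^p$ over them. Therefore
\[
\E[N/M]\ge\SR_*+V'r,\qquad\E[d_N^p]\le M\,\E[D^p\ind_{\mathcal E}]<\eps^p .
\]
Move $x$ to a point with loss at least $N/M$, at a distance only slightly larger than $d_N$. The point can be chosen measurably from a countable dense subset of the target set. The strict inequality leaves room in the budget, so $\AR(h)\ge\SR_*+V'r$. Finally let $V'\uparrow V$.

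\medskip
\noindent{\bf Upper bound.} Suppose $M=O(\eps^{-p/(2p+1)})$, so that $Mr\to0$. Put
\[
\tau_i=2Lr\Big(i-\frac{M+1}{2}\Big),\qquad h=\frac1M\sum_{i=1}^M\ind(\eta>\tau_i),\qquad\gamma=\frac1{Mr^p}.
\]
For $M=1$ this is $h_0$. By \eqref{eq:excess}, $\Delta(h)=O(M^2r^2)$.

A move that raises the loss by $n/M$ crosses $n$ thresholds. If $n\ge2$, its length is at least $2(n-1)r\ge nr$, and so $\gamma\|\tilde x-x\|^p\ge n/M$. If $n=1$, it crosses some $\tau_i$ with $y(\eta(x)-\tau_i)\ge0$. Writing $r_i(x)$ for the distance from $x$ to $\{\eta=\tau_i\}$, we obtain for all $\tilde x$
\begin{equation}\label{eq:step}
\ell(h;\tilde x,y)-\ell(h;x,y)-\gamma\|\tilde x-x\|^p\le\frac1M\sum_{i=1}^M\Big(1-\frac{r_i(x)^p}{r^p}\Big)_+\ind\big(y(\eta(x)-\tau_i)\ge0\big).
\end{equation}

Fix $\omega>0$. For small $r$, Taylor's theorem shows that $r_i(x)\le r$ implies $|\eta(x)-\tau_i|\le(g(x)+\omega)r_i(x)$. At such points $\eta=O(Mr)$, so each label has conditional probability $\frac12+o(1)$. By the coarea formula, the $i$th summand in \eqref{eq:step} has expectation at most
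\[
\Big(\frac12+o(1)\Big)r\iint\Big(1-\frac{|u|^p}{(g+\omega)^p}\Big)_+\de\nu_{\tau_i+ru}\,\de u
=r\Big(\frac{p}{p+1}\int(g+\omega)\,\de\nu+o(1)\Big).
\]
This is uniform in $i$, since $\max_i|\tau_i|\to0$. Also $\gamma\eps^p=Vr/(p+1)$. As $\omega$ was arbitrary,
\[
\AR(h)-\SR_*\le(1+o(1))Vr+O(M^2r^2).
\]
Both assertions follow, because $M^2r$ is a constant multiple of $(M^{2p+1}\eps^p)^{1/(p+1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:pf-exact}
Fix $\lambda\ge0$ and $0<t\le m+\sqrt3$. We construct a distribution $\Q$ that forms a saddle point with $h_{\lambda,t}$ at radius $\eps(\lambda,t)$.

\medskip
\noindent{\bf Step 1: the construction is well defined.}
For $u>0$ we have $R'(u)=2e^{-m^2/2}\varphi(u)\sinh(mu)>0$. The function $E_\tau(u)$ is strictly increasing in $\tau$, and
\[
E_\tau'(u)=\lambda R'(u)-2\varphi(m+2u-\tau).
\]
For $\tau\le m+\sqrt3$, the ratio $R'(u)/\varphi(m+2u-\tau)$ vanishes at $0$ and has logarithmic derivative
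\[
m\coth(mu)+3u+2(m-\tau)>1/u+3u-2\sqrt3\ge0 .
\]
So on $[0,\infty)$, the function $E_\tau$ strictly decreases and then strictly increases, the second phase being absent if $\lambda=0$. We call this property unimodality. In particular, $\bar a$ is unique.

Let $a\in[0,\bar a]$ and $c=E_t(a)$. For $0\le u\le a$,
\[
E_u(u)=(1+\lambda)R(u)\le E_a(a)\le c\le E_t(u).
\]
So there is a unique $\tau(u)\in[u,t]$ with $E_{\tau(u)}(u)=c$. The first line of \eqref{eq:s} then holds with equality at $s_a(u)=\tau(u)-u$, and $\tau(a)=t$. For $a\le u\le t$, the second line of \eqref{eq:s} says that
\begin{equation}\label{eq:outer}
G(u-s_a(u))=\max\{G(u),\ c-G(-t)-\lambda R(u)\}.
\end{equation}
The right side lies in $(0,G(2a-t)]$, so a solution exists. The two definitions agree at $u=a$, and $s_a$ is continuous on $[0,t]$. Substituting $s=t-u$ in \eqref{eq:s} shows that
\begin{equation}\label{eq:cross}
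s_a(u)>t-u\iff E_t(u)<c,\qquad a\le u\le t.
\end{equation}

By \eqref{eq:cross}, $J(\bar a)\ge0$. The function $J$ is continuous by \eqref{eq:outer}. It is also strictly increasing on $[0,\bar a]$. Indeed, if $a<a'\le\bar a$, then the integrand of $J(a)$ is negative on $(a,a')$ by \eqref{eq:cross}, and $s_a\ge s_{a'}$ on $[a',t]$. Hence the chosen $a$ is the unique point of $[0,\bar a]$ with
\begin{equation}\label{eq:slack}
J(a)\ge0,\qquad aJ(a)=0.
\end{equation}

We have $s(t)=0$. This is clear if $a=t$. If $a<t$ and $s(t)>0$, then \eqref{eq:cross} and unimodality give $E_t<c$ on $(a,t]$, so that $J(a)<0$, a contradiction. Thus $s$ is continuous on $\reals$. Also $s(0)>0$: either $a=0$ and $s(0)=t$, or $c\ge(1+\lambda)R(a)>E_0(0)$. So $X$ is well defined and is not almost surely zero.

\medskip
\noindent{\bf Step 2: the attack.}
First, $\tau(\cdot)$ is nondecreasing on $[0,a]$. Let $u<u'<a$ and $\tau'=\tau(u')$. Then $E_{\tau'}(a)\le c=E_{\tau'}(u')$. By unimodality, $E_{\tau'}$ decreases on $[0,u']$. So $E_{\tau'}(u)\ge c$, which gives $\tau(u)\le\tau'$.

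Next, $W$ is continuous and nondecreasing. Continuity follows from $s(a)=t-a$ and $s(t)=0$. On $[-t,-a]$ the function is constant, and on $[-a,0]$ it equals $-\tau(-u)$. On $[0,a]$,
\[
G(W(u))=c-G(-\tau(u))-\lambda R(u)
\]
is nonincreasing. On $[a,t]$, $G(W(u))$ is nonincreasing by \eqref{eq:outer}. Finally, $W(u)=u$ for $|u|\ge t$.

Put $T(z)=\max\{u:W(u)\le z\}$. Then $T(z)\ge u$ if and only if $W(u)\le z$. In particular, $T(z)\ge z$ and $T(z)\notin[-t,-a)$.

Let $z=x^\sT\mu/m$, so that $z\mid y\sim\normal(ym,1)$. The attack replaces $z$ by $T(z)$ if $y=-1$ and by $-T(-z)$ if $y=1$. It leaves the component orthogonal to $\mu$ unchanged. Call the resulting distribution $\Q$. By Fubini's theorem, the cost of the attack is \eqref{eq:budget}. Write $\prob_\pm$ and $\Q_\pm$ for the laws of $z$ given $y=\pm1$. Then
\[
\Q_-([u,\infty))=G(W(u)),\qquad\Q_+((-\infty,u])=G(W(-u)),
\]
so these laws have no atoms.

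\medskip
\noindent{\bf Step 3: the classifier is a best response.}
Consider the weighted risk $\lambda\SR(h)+\E_\Q[\ell(h;x,y)]$. For the rule $\ind(z\ge u)$ it equals $B(u)/2$, where
\[
B(u)=G(W(u))+G(W(-u))+\lambda R(u).
\]
This function is even and continuous, and by Step 1,
\[
B(u)=\begin{cases}c,&0\le u\le a,\\ \max\{c,\ G(u)+G(-t)+\lambda R(u)\},&a\le u\le t,\\ (1+\lambda)R(u),&u\ge t.\end{cases}
\]
The derivative of $G+\lambda R$ has the sign of $\lambda(e^{2mu}-1)-1$. This sign changes at most once, from negative to positive. Since $B(a)=c$, it follows that $B$ is nondecreasing on $[0,\infty)$.

The signed measure $(\lambda\prob_++\Q_+)-(\lambda\prob_-+\Q_-)$ equals $\de B$. It is therefore nonnegative on $(0,\infty)$ and nonpositive on $(-\infty,0)$. Under both $\prob$ and $\Q$, the component orthogonal to $\mu$ is standard normal and independent of $(z,y)$. So $\ind(z\ge0)$ minimizes the weighted risk over all classifiers:
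\begin{equation}\label{eq:bayes}
\lambda\SR(h)+\E_\Q[\ell(h;x,y)]\ge c/2\qquad\text{for every }h.
\end{equation}
We have $B(u)=c$ whenever $s(u)>0$. Thus $B(X)=c$ almost surely, and $h_{\lambda,t}$ attains equality in \eqref{eq:bayes}.

\medskip
\noindent{\bf Step 4: the attack is a best response.}
Put
\[
N=J(a)+\int s(u)^{p-1}\de u,\qquad H(u)=\Pr(X\le u),\qquad\bar H(u)=\frac1N\int_{-\infty}^u(v-W(v))^{p-1}\de v .
\]
For $u\in[-t,-a)$,
\[
N\big(\bar H(u)-H(u)\big)=\int_{|u|}^t\big[(t-v)^{p-1}-s(v)^{p-1}\big]\de v\ge0 .
\]
The inequality holds because, by \eqref{eq:cross} and unimodality, the integrand is negative on a possibly empty initial interval of $(a,t]$ and nonnegative afterwards, while its total integral is $J(a)\ge0$. Outside $[-t,-a)$ we have $\bar H=H$ by \eqref{eq:slack}. Indeed, either $J(a)=0$, or $a=0$ and the atom makes up the difference.

Fix $z$. The derivative of $u\mapsto N\bar H(u)-(u-z)_+^p/p$ is $(u-W(u))^{p-1}-(u-z)_+^{p-1}$. It is nonnegative when $W(u)\le z$ and nonpositive otherwise. So this function is maximized at $u=T(z)$, where $\bar H=H$. Therefore
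\begin{equation}\label{eq:br}
H(u)-\frac{|u-z|^p}{pN}\le H(T(z))-\frac{(T(z)-z)^p}{pN}\qquad\text{for all }u,z.
\end{equation}

At a point with $\tilde x^\sT\mu/m=\tilde z$, the loss of $h_{\lambda,t}$ is at most $H(-y\tilde z)$, with equality if $\tilde z\ne0$. This uses the symmetry of $X$. Every attack has $|\tilde z-z|\le\|\tilde x-x\|_{\ell_2}$. Apply \eqref{eq:br} to the pair $(-y\tilde z,-yz)$ and take expectations. This shows that no attack of cost at most $\eps(\lambda,t)^p$ causes more loss than $\Q$. Hence $\AR(h_{\lambda,t})=\E_\Q[\ell(h_{\lambda,t};x,y)]$ at that radius. Together with \eqref{eq:bayes}, this proves that $h_{\lambda,t}$ minimizes $\lambda\SR+\AR$, with value $c/2$.

\medskip
\noindent{\bf Step 5: matching the radius.}
The minimizer $\bar a$ is unique, so it is continuous in $t$. The conditions \eqref{eq:slack} pass to limits and determine $a$, so $a$ is continuous in $t$ as well. The same then holds for $c$, for each $W(u)$, and for $\eps(\lambda,t)$. No point moves by more than $2t$, so $\eps(\lambda,t)\to0$ as $t\to0$.

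If $|u|\le a$, then $B(u)-\lambda R(u)\ge c-\lambda R(a)\ge G(-t)$. If $a<|u|\le t$, then $B(u)-\lambda R(u)\ge G(W(-|u|))=G(-t)$. So at radius $\eps(\lambda,t)$,
\[
\AR(h_0)\ge\AR(h_{\lambda,t})=\tfrac12\E[B(X)-\lambda R(X)]\ge\tfrac12\Phi(t-m).
\]
The first inequality holds because $h_{\lambda,t}$ minimizes $\lambda\SR+\AR$ while $h_0$ minimizes $\SR$. At $t=m+\sqrt3$, the right side exceeds $0.47$. Since $\AR(h_0)$ is nondecreasing in the radius, the given $\eps$ is smaller than $\eps(\lambda,m+\sqrt3)$. The intermediate value theorem now provides $t$.

\medskip
\noindent{\bf Step 6: the front.}
The classifiers form a convex set on which $\SR$ is affine and $\AR$ is convex. For $\sigma>\Phi(-m)$, the constraint $\SR\le\sigma$ holds strictly at $h_0$. Lagrange duality therefore gives \eqref{eq:front}.

Finally, let $h$ be the minimizer constructed for $\lambda=1$. Its threshold $X$ is not almost surely zero, so $\SR(h)=\E[R(X)]/2>R(0)/2=\SR_*$. Hence $\SR(h)+\AR(h)>\SR_*+\min_{h'}\AR(h')$, which is the last assertion.\qed

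\end{document}
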